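\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\COP}{\mathbf{T}}
\newcommand{\mz}{\bar{\mu}^{(0)}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\bar{\gamma}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem~\ref{main}}

\begin{document}
\begin{frontmatter}

\title{A short proof, and a correction, of the spectral gap comparison for
two-level coarse-grained Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we give a short proof of the theorem of Kalligiannaki,
Katsoulakis, Plech\'a\v{c} and Vlachos that compares the spectral gaps of the
two-level coarse-grained and the classical Metropolis samplers. A single
identity replaces their study of eight cases. The lower bound is obtained as
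stated. The upper bound is obtained as stated when its constant dominates both
of the proposal ratios that enter its definition. If the constant dominates only
the ratio selected by the fine acceptance test, which is the literal hypothesis,
the upper bound is false. Under that hypothesis the same identity gives a
corrected bound, and two examples show that it is sharp.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The aim of this work is to reduce to a few lines the convergence analysis of the
two-level Coarse Graining Monte Carlo (CGMC) method. The method screens a
proposal on a coarse space, reconstructs a microscopic state, and corrects with a
second accept/reject test. The main theorem of Kalligiannaki, Katsoulakis,
Plech\'a\v{c} and Vlachos \cite[Theorem~2]{KKPV}, announced in \cite{KKP},
relates the spectral gap of its kernel $\Kk_{CG}$ to that of the
Metropolis--Hastings (MH) kernel $\Kk_c$ by
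\begin{equation}\label{gap}
\Aa\,\glo\,\lambda(\Kk_c)\le\lambda(\Kk_{CG})\le\ghi\,\lambda(\Kk_c)\,.
\end{equation}
Here $\glo$ and $\ghi$ bound a ratio $\Bb$ of proposal probabilities, and $\Aa$
measures the effect of splitting one test into two.

The proof in \cite{KKPV} distinguishes eight cases, according to which of three
acceptance probabilities are less than one. Our idea is to use the three
indicators $i,j,k$ of these events as \emph{exponents}. If $a$ and $b$ are the
coarse and the fine factor of the Metropolis ratio, then off the diagonal
\[
\Kk_{CG}=a^{\,j-i}\,b^{\,k-i}\,\Bb\,\Kk_c\,,
\]
and the function whose infimum is $\Aa$ is just the smaller of $a^{j-i}b^{k-i}$
and its reciprocal. The formula also exposes an error. Lemma~3 of \cite{KKPV}
amounts to the claim that $a^{j-i}b^{k-i}\le1$. This can fail, and the upper
bound in (\ref{gap}), read literally, can fail with it. We prove that bound
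wherever the lemma is valid, and also whenever $\ghi$ bounds both expressions in
the definition of $\Bb$. For the general case we give a sharp replacement.

Samplers with two acceptance stages have been studied as delayed acceptance
\cite{CF}, preconditioned MCMC \cite{EHL} and micro-macro MCMC \cite{VS}. The
closest result outside \cite{KKPV,KKP} is due to Banterle, Grazian, Lee and
Robert \cite[Remark~1 and Proposition~1]{BGLR}. They treat chains that share one
proposal, that is $\Bb\equiv1$, by estimating the moves that MH always accepts
and passing to the others through detailed balance. Related bounds appear in
Sherlock and Lee \cite{SL}. The argument below allows different proposals and an
arbitrary reconstruction, treats all moves at once, and does not use detailed
balance. Two of its ingredients are standard. One is the inequality
$\min\{1,a\}\min\{1,b\}\le\min\{1,ab\}$, used as in \cite[Remark~1]{BGLR}. The
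other is the passage from off-diagonal bounds to spectral gaps, which follows
Peskun \cite{Peskun} and Diaconis and Saloff-Coste \cite{DSC} and is also the
last step in \cite{KKPV}. No outside result is needed in the proofs.

In Section~\ref{method} we recall the two samplers. Section~\ref{comparison}
contains the comparison theorem and its complete proof. Section~\ref{examples},
which the proof does not use, gives two examples showing that the correction is
necessary and sharp.

\section{The two-level CGMC Metropolis--Hastings method}\label{method}

Let $\mu$ be a probability mass function on a countable space $\Sigma$. States
of zero mass play no role in the spectral gaps, so we take $\mu>0$. Let
$\COP:\Sigma\to\bar\Sigma$ be a map onto a coarse space, and write
$\eta=\COP\sigma$, $\eta'=\COP\sigma'$ and $x\wedge y=\min\{x,y\}$. We are given
a coarse distribution $\mz>0$ on $\bar\Sigma$, a reconstruction distribution
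$\mu_r(\cdot|\eta)$ on each set $\COP^{-1}(\eta)$, and symmetric proposal kernels
$\rho$ on $\Sigma$ and $\bar\rho$ on $\bar\Sigma$. For a pair $(\sigma,\sigma')$
we factor the Metropolis ratio as
\[
\frac{\mu(\sigma')}{\mu(\sigma)}=ab\,,\qquad
a=\frac{\mz(\eta')}{\mz(\eta)}\,,\qquad
b=\frac{\mu(\sigma')\mz(\eta)}{\mu(\sigma)\mz(\eta')}\,,
\]
and we omit the arguments $(\sigma,\sigma')$ when the pair is fixed.

The MH method draws $\sigma'\sim\rho(\sigma,\cdot)$ and accepts it with
probability $\alpha=1\wedge ab$. A step of the two-level method has two stages,
and the chain stays at $\sigma$ if either of them rejects.
\begin{enumerate}
\item Draw $\eta'\sim\bar\rho(\eta,\cdot)$ and accept it with probability
$\alpha_{CG}=1\wedge a$.
\item Draw $\sigma'\sim\mu_r(\cdot|\eta')$ and accept it with probability
\[
\alpha_f=1\wedge\frac{b\,\mu_r(\sigma|\eta)}{\mu_r(\sigma'|\eta')}\,.
\]
\end{enumerate}
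We set $\alpha_f=1$ if $\mu_r(\sigma'|\eta')=0$. For $\sigma\ne\sigma'$ the two
transition kernels are
\begin{equation}\label{kernels}
\begin{aligned}
\Kk_c(\sigma,\sigma')&=\alpha\,\rho(\sigma,\sigma')\,,\\
\Kk_{CG}(\sigma,\sigma')&=\alpha_{CG}\,\alpha_f\,
\bar\rho(\eta,\eta')\,\mu_r(\sigma'|\eta')\,.
\end{aligned}
\end{equation}

\section{Comparison of spectral gaps}\label{comparison}

The speed of equilibration of either kernel $\Kk$ is measured by its spectral gap
\begin{equation}\label{defgap}
\lambda(\Kk)=\inf_f\,\frac{1}{2\,\mathrm{Var}_\mu(f)}
\sum_{\sigma\ne\sigma'}|f(\sigma)-f(\sigma')|^2\mu(\sigma)\Kk(\sigma,\sigma')\,,
\end{equation}
where $f$ ranges over the non-constant functions in $L^2(\mu)$.

We recall the quantities $\Bb$ and $\Aa$ of \cite{KKPV}. The first is one of two
proposal ratios,
\begin{equation}\label{defB}
\Bb(\sigma,\sigma')=
\begin{cases}
w:=\bar\rho(\eta,\eta')\mu_r(\sigma'|\eta')/\rho(\sigma,\sigma')
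   &\text{if }\alpha_f=1,\\
w^*:=\bar\rho(\eta,\eta')\mu_r(\sigma|\eta)/\rho(\sigma,\sigma')
   &\text{if }\alpha_f<1.
\end{cases}
\end{equation}
Call a pair $\sigma\ne\sigma'$ a \emph{move} if $\rho(\sigma,\sigma')>0$. Both
$w$ and $w^*$ are defined at every move. At any other pair $\sigma\ne\sigma'$, a
finite bound on $\Bb$ is understood to mean that its numerator vanishes. Both
kernels (\ref{kernels}) are then zero at that pair, so only moves contribute to
(\ref{defgap}).

To state the second definition, let $i,j,k\in\{0,1\}$ be the indicators of
$\alpha<1$, $\alpha_{CG}<1$ and $\alpha_f<1$, respectively. Then
\begin{equation}\label{defA}
\Aa(\sigma,\sigma')=
\begin{cases}
1                   &\text{if } j=i,\ k=i,\\
a\wedge a^{-1}      &\text{if } j\ne i,\ k=i,\\
b\wedge b^{-1}      &\text{if } j=i,\ k\ne i,\\
ab\wedge (ab)^{-1}  &\text{if } j\ne i,\ k\ne i.
\end{cases}
\end{equation}
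The four lines are, in order, the sets $C_1,\dots,C_4$ of \cite{KKPV}. Without
arguments, $\Aa$ denotes $\inf_{\sigma,\sigma'}\Aa(\sigma,\sigma')$.

\begin{thm}\label{main}
Let $\rho$ and $\bar\rho$ be symmetric, let $\mu_r$ be arbitrary, and suppose
that $0<\glo\le\Bb(\sigma,\sigma')\le\ghi<\infty$ for $\sigma\ne\sigma'$. Then
\begin{enumerate}
\item[i)] $\Aa\,\glo\,\lambda(\Kk_c)\le\lambda(\Kk_{CG})$;
\item[ii)] $\lambda(\Kk_{CG})\le\ghi\,\lambda(\Kk_c)$, provided $\ghi$ bounds both
expressions $w,w^*$ in (\ref{defB}) at every move;
\item[iii)] $\Aa\,\lambda(\Kk_{CG})\le\ghi\,\lambda(\Kk_c)$, with no proviso.
\end{enumerate}
\end{thm}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Parts i) and ii) form inequality (\ref{gap}). The announcement
\cite[Theorem~2]{KKP} lists the two values of $\Bb$ with no rule for choosing
between them. If the hypothesis is read as bounding both values, ii) assumes
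nothing extra. With the rule (\ref{defB}) of \cite{KKPV} the proviso cannot be
dropped: Section~\ref{twostate} gives equality in iii), with positive gaps, for
every value of $\Aa$ in $(0,1)$.
\item Since $w^*(\sigma,\sigma')=w(\sigma',\sigma)$, the proviso only says that
$w\le\ghi$ at every move. It is automatic when $w=w^*$, in particular for matched
proposals $\rho(\sigma,\sigma')=\bar\rho(\eta,\eta')\mu_r(\sigma'|\eta')$. The
ratio $w$ is also the one evaluated in \cite[Appendix~B]{KKPV} to find $\ghi$.
\end{enumerate}

The theorem rests on one identity.

\begin{lem}\label{identity}
At every move, the number $R=a^{j-i}b^{k-i}$ satisfies
\[
\Kk_{CG}=R\,\Bb\,\Kk_c\qquad\text{and}\qquad
\Aa(\sigma,\sigma')=R\wedge R^{-1}.
\]
\end{lem}

\begin{pf}
By the definitions of $i$, $j$, $k$ and $\Bb$,
\[
\alpha=(ab)^i\,,\qquad \alpha_{CG}=a^j\,,\qquad \alpha_f\,w=b^k\Bb\,.
\]
Hence $\Kk_c=a^ib^i\rho$ and $\Kk_{CG}=a^jb^k\Bb\rho$, which is the first claim.
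The exponents $j-i$ and $k-i$ cannot have opposite signs, so $R$ or $R^{-1}$
equals $c=a^{|j-i|}b^{|k-i|}$. Definition (\ref{defA}) reads
$\Aa(\sigma,\sigma')=c\wedge c^{-1}$, which is the second claim.
\hfill$\square$
\end{pf}

\begin{pot}
By the lemma $\Aa\le R$ and $\Aa R\le1$, so at every move
\[
\Aa\,\glo\,\Kk_c\le\Kk_{CG}\qquad\text{and}\qquad
\Aa\,\Kk_{CG}\le\ghi\,\Kk_c\,.
\]
If $w,w^*\le\ghi$, then directly from (\ref{kernels})
\[
\Kk_{CG}=(1\wedge a)(w\wedge bw^*)\,\rho
\le\ghi\,(1\wedge a)(1\wedge b)\,\rho
\le\ghi\,(1\wedge ab)\,\rho=\ghi\,\Kk_c\,.
\]
The kernel enters (\ref{defgap}) linearly, with non-negative coefficients.
Summing these three inequalities over the moves and taking the infimum over $f$
gives i), iii) and ii), respectively.
\hfill$\square$
\end{pot}

Lemma~3 of \cite{KKPV} asserts that $\Kk_{CG}=\Aa(\sigma,\sigma')\Bb\Kk_c$. By
Lemma~\ref{identity} this is true exactly at the moves with $R\le1$. At such a
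move $\Kk_{CG}=R\Bb\Kk_c\le\ghi\Kk_c$, so the proviso in ii) is needed only at
the moves with $R>1$. In particular, we recover (\ref{gap}) under the literal
hypothesis in every instance where that lemma holds.

\section{Benchmark examples for the upper bound}\label{examples}

\subsection{A two-state system}\label{twostate}

Fix $t>1$ and $0<\varepsilon<1/(1+t)$. Let $\Sigma=\{0,1\}$ and let $\bar\Sigma$
be a single point, so that $a=1$ and $\bar\rho=1$. Take
\[
\mu=\frac{(t,1)}{1+t}\,,\qquad \mu_r=(1-\varepsilon,\varepsilon)\,,\qquad
\rho(0,1)=\rho(1,0)=\varepsilon\,.
\]
Since $t\varepsilon<1-\varepsilon$, the two moves have the following data.
\[
\begin{array}{c|ccccccc}
\text{move}&b&\alpha_f&(i,j,k)&\Aa(\sigma,\sigma')&\Bb&\Kk_c&\Kk_{CG}\\ \hline
0\to1&1/t&1&(1,0,0)&1/t&1&\varepsilon/t&\varepsilon\\
1\to0&t&t\varepsilon/(1-\varepsilon)&(0,0,1)&1/t&1&\varepsilon&t\varepsilon
\end{array}
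\]
Thus $\Aa=1/t$ and we may take $\ghi=1$. This remains so if the hypothesis is
imposed on the diagonal as well, where $\Bb(0,0)=1$ and
$\Bb(1,1)=\varepsilon/(1-\varepsilon)<1$. On two states (\ref{defgap}) equals
$\Kk(0,1)+\Kk(1,0)$, so
\[
\lambda(\Kk_{CG})=(1+t)\varepsilon=t\,\lambda(\Kk_c)
=\Aa^{-1}\ghi\,\lambda(\Kk_c)\,.
\]
The upper bound in (\ref{gap}) therefore fails by the arbitrary factor $t$, and
Theorem~\ref{main}~iii) is an equality. For $t=2$ and $\varepsilon=1/4$ the two
gaps are $3/4$ and $3/8$.

\subsection{A lattice gas with uniform reconstruction}\label{lattice}

The failure also occurs for the block-spin map with uniform reconstruction. Fix
$1<t<2$ and consider two sites in one coarse cell,
\[
\Sigma=\{00,01,10,11\}\,,\qquad \mu\propto(t,1,1,t)\,,\qquad
\COP\sigma=\sigma(1)+\sigma(2)\,.
\]
This is the Gibbs measure with $\beta H(\sigma)=(\sigma(1)-\sigma(2))^2\log t$.
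Let $\mz\equiv1/3$ and $\bar\rho\equiv1/3$, and let each $\mu_r(\cdot|\eta)$ be
uniform. Put $\rho=1/3$ between $00$ and $11$, and $\rho=1/6$ between any other
two distinct states. The calculation in \ref{calc} gives $\Aa=1/t$, $\ghi=1$ and
\[
\lambda(\Kk_{CG})=\frac{1+t}{3}\,,\qquad \lambda(\Kk_c)=\frac{1+t}{3t}\,.
\]
Again the upper bound in (\ref{gap}) fails and iii) is an equality.

\section{Conclusions}

Writing the acceptance probabilities as powers gives the exact ratio of the
two-level and the classical kernel, and the comparison of spectral gaps follows
by summation. The lower bound of \cite{KKPV}, which limits how much the coarse
screening can slow the chain, holds as stated on every countable space. The
upper bound holds as stated when $\ghi$ dominates both proposal ratios. In
general $\ghi$ must be replaced by $\ghi/\Aa$, and this factor cannot be
improved.

\appendix
\section{Calculations for the lattice gas}\label{calc}

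Call $00,11$ aligned and $01,10$ mixed. Here $a=1$, and $\mu_r(\sigma|\eta)$
equals $1$ on aligned states and $1/2$ on mixed states. Using $1<t<2$ we find
\[
\begin{array}{l|cccccc}
\text{move}&b&w&w^*&(i,j,k)&\Kk_c&\Kk_{CG}\\ \hline
\text{aligned}\to\text{aligned}&1&1&1&(0,0,0)&1/3&1/3\\
\text{mixed}\to\text{mixed}&1&1&1&(0,0,0)&1/6&1/6\\
\text{aligned}\to\text{mixed}&1/t&1&2&(1,0,0)&1/(6t)&1/6\\
\text{mixed}\to\text{aligned}&t&2&1&(0,0,1)&1/6&t/6
\end{array}
\]
So $\Aa=1/t$, and $\Bb=1$ at every move. On the diagonal $\Bb$ equals $1$ at
aligned states and $1/3$ at mixed states.

For either kernel $\Kk$ let $u$ and $v$ be its entries in the third and fourth
rows. Then $v=tu$, so $\Kk$ is reversible with respect to $\mu$, and
$\lambda(\Kk)$ is the least eigenvalue of $I-\Kk$ on the functions of mean zero.
These are spanned by the eigenvectors
\[
(1,0,0,-1)\,,\qquad(0,1,-1,0)\,,\qquad(1,-t,-t,1)\,,
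\]
with eigenvalues $\frac23+2u$, $\frac13+2v$ and $2u+2v$. For $\Kk_c$ these are
$\frac{1+2t}{3t}$, $\frac23$ and $\frac{1+t}{3t}$. For $\Kk_{CG}$ they are $1$,
$\frac{1+t}{3}$ and $\frac{1+t}{3}$. In both lists the last value is the least.

\begin{thebibliography}{9}

\bibitem{BGLR} M.~Banterle, C.~Grazian, A.~Lee, C.P.~Robert, Accelerating
Metropolis--Hastings algorithms by Delayed Acceptance, arXiv:1503.00996 (2015).

\bibitem{CF} J.A.~Christen, C.~Fox, Markov chain Monte Carlo using an
approximation, J. Comput. Graph. Statist. 14 (2005) 795--810.

\bibitem{DSC} P.~Diaconis, L.~Saloff-Coste, Logarithmic Sobolev inequalities for
finite Markov chains, Ann. Appl. Probab. 6 (1996) 695--750.

\bibitem{EHL} Y.~Efendiev, T.~Hou, W.~Luo, Preconditioning Markov chain Monte
Carlo simulations using coarse-scale models, SIAM J. Sci. Comput. 28 (2006)
776--803.

\bibitem{KKP} E.~Kalligiannaki, M.A.~Katsoulakis, P.~Plech\'a\v{c}, Coupled
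coarse graining and Markov Chain Monte Carlo for lattice systems,
arXiv:1006.3781 (2010).

\bibitem{KKPV} E.~Kalligiannaki, M.A.~Katsoulakis, P.~Plech\'a\v{c},
D.G.~Vlachos, Multilevel coarse graining and nano-pattern discovery in many
particle stochastic systems, arXiv:1109.0459 (2011). All our statements about
this paper refer to the arXiv version.

\bibitem{Peskun} P.H.~Peskun, Optimum Monte-Carlo sampling using Markov chains,
Biometrika 60 (1973) 607--612.

\bibitem{SL} C.~Sherlock, A.~Lee, Variance bounding of delayed-acceptance
kernels, arXiv:1706.02142 (2017).

\bibitem{VS} H.~Vandecasteele, G.~Samaey, A micro-macro Markov chain Monte Carlo
method for molecular dynamics using reaction coordinate proposals I: direct
reconstruction, arXiv:2002.09324 (2020).

\end{thebibliography}

\end{document}
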